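# When Robustness to Sensing Noise Implies Strong Robust Safety on Bounded Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong robust safety, as defined by Maghenem and Karaki, requires a differential inclusion to stay safe under sensing noise in the argument of its right-hand side and actuation noise in its image. They showed that the first perturbation cannot be omitted. We ask when the second can. We assume that the right-hand side is upper semicontinuous with nonempty compact convex images and that the safe region is bounded, and we require the noisy solutions to keep a positive distance from the unsafe set.

We prove that the only obstruction is linear. Safety under sensing noise implies strong robust safety unless, near some compact set, a linear function cannot increase under sensing noise but can gain a fixed amount under arbitrarily small noise of both kinds. When state constraints are allowed, every such function yields a counterexample.

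In the plane, we obtain a universal estimate. If the safe region lies in a disc of radius $R$ and the speed is at least $m>0$ between the initial and unsafe sets, then tolerating sensing noise of size $\varepsilon$ implies tolerating actuation noise of size $m\varepsilon/(250R)$. This is optimal up to the numerical factor. In dimension three, no positive bound of this kind holds, even for polynomial systems.

## I. Introduction

A system is safe when no solution leads from a given initial set to a given unsafe set [2]. In a control loop, this property should survive errors in the sensors and errors in the actuators. It is therefore useful to know when a guarantee against one kind of error already covers the other.

### A. Motivation

Consider the differential inclusion
$$\Sigma:\quad \dot x\in F(x),\qquad x\in\mathbb R^n,$$
with initial set $X_o$ and unsafe set $X_u$. For $\varepsilon,\delta\ge0$, let
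$$\Sigma_{\varepsilon,\delta}:\quad \dot x\in \operatorname{co}F(x+\varepsilon\mathbb B)+\delta\mathbb B .$$
This system models the loop $\dot x=u$, $u\in F(x)$, under sensing noise of size $\varepsilon$ and actuation noise of size $\delta$. *Robust safety* involves only $\delta$. Maghenem and Karaki [1] introduced *strong robust safety*, which involves both parameters, and showed that it is strictly stronger for discontinuous $F$ [1, Example 1].

Their definition suggests a third case.

**Question.** If $\Sigma$ stays safe under sensing noise alone, is it strongly robustly safe?

For $F\equiv0$ the answer is no, so some condition is needed. A pointwise comparison gives a positive answer when $\operatorname{co}F(x+\varepsilon\mathbb B)$ contains $F(x)+\delta\mathbb B$, but this fails wherever $F$ is locally constant or its values have a missing direction. We show that sensing noise can nevertheless replace actuation noise over long times, and we identify exactly what prevents it from doing so.

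### B. Background

A barrier function candidate is a function $B$ with $B\le0$ on $X_o$ and $B>0$ on $X_u$. The converse theorems in [3]–[6] construct barrier certificates from robustness to perturbations of the image of $F$. The closest result to ours is [1, Theorem 2]. It states that, under Assumption 1 below and when $X_o$ and $X_u$ have disjoint closures, strong robust safety is equivalent to the existence of a $C^1$ candidate such that
$$\langle\nabla B(x),v\rangle<0\qquad\forall v\in F(x),\quad\forall x\in\partial\{B\le0\}.\tag{1}$$
In all these theorems, robustness to actuation noise is a hypothesis.

Work on safety under state uncertainty often converts a sensing error into an actuation error; see, for example, [7]. We need the opposite conversion. On bounded time intervals, the limits of solutions under vanishing sensing noise were described by Hermes [8] and Hájek [9], and vanishing actuation noise adds no new limits. This does not settle our question, because a small additive input can have a large effect over a long time. The resulting gap between nonincreasing functions and perturbed solutions is familiar from Conley's theory [10]; see also [11].

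To our knowledge, the question above has not been studied.

### C. Contributions

We work with bounded safe regions and require a positive clearance from $X_u$, as made precise in Section III.

The first part of the paper is qualitative. Theorem 1 characterizes safety under sensing noise by a nonstrict barrier inequality in which $\nabla B$ and $F$ are evaluated at different points. Theorem 2 shows that this property implies strong robust safety, for all initial, unsafe, and state sets whose transit region lies in a given compact set, if and only if that set contains no *linear leak*. Corollary 1 gives sufficient conditions that involve only the nominal system. Under these conditions, the certificate (1) follows from sensing robustness alone, which weakens the hypothesis of the converse theorem in [1].

The second part compares margins. Theorem 3 gives a linear relation in any dimension when no forward complete solution in the region lies in a hyperplane. Theorem 4 gives the planar bound $m\varepsilon/(250R)$. This bound involves no modulus of continuity and no upper bound on the speed.

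Section II contains preliminaries and Section III formulates the problem. The two parts occupy Sections IV and V. The propositions are proved in Appendix I, and the lemmas are collected in Appendix II.

**Notation.** The closed Euclidean unit ball is $\mathbb B$, the convex hull is $\operatorname{co}$, and $|x|_A$ is the distance from $x$ to $A$. We write $F(A):=\bigcup_{x\in A}F(x)$. An inequality such as $\langle p,F(A)\rangle\le0$ is required for every element of $F(A)$. The supremum norm is $\|\cdot\|$, and $J$ is the counterclockwise rotation of $\mathbb R^2$ by $\pi/2$. A mollifier is smooth and nonnegative, with integral one.

## II. Preliminaries

### A. Differential Inclusions

**Assumption 1.** The map $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is upper semicontinuous with nonempty, compact, and convex images.

Such a map is locally bounded and has a closed graph. Solutions are locally absolutely continuous and satisfy the inclusion almost everywhere. A solution is *forward complete* if it is defined on $[0,\infty)$. An *equilibrium* is a point $x$ with $0\in F(x)$.

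For a compact set $\Lambda$, a *$(\delta,\Lambda)$-path* is a solution $\phi:[0,T]\to\Lambda+\delta\mathbb B$ to $\Sigma_{\delta,\delta}$. The next fact follows from the Arzelà–Ascoli theorem and the convergence theorem for approximate solutions [12, §7].

**Fact 1.** Let Assumption 1 hold and let $\delta_j\to0$. Every sequence of $(\delta_j,\Lambda)$-paths whose durations tend to infinity has a subsequence converging locally uniformly to a forward complete solution to $\Sigma$ in $\Lambda$.

### B. Distance Functions in the Plane

The following result goes back to Ferry and Fu [13], [14]; see [15, Theorem 5.3].

**Fact 2.** Let $K\subset\mathbb R^2$ be nonempty and compact. For almost every $\rho>0$, no point $z$ with $|z|_K=\rho$ lies in the convex hull of its nearest points in $K$.

## III. Problem Formulation

As in [2], we allow a state set $X$. The unconstrained setting of [1] is $X=\mathbb R^n$.

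**Assumption 2.** The set $X$ is closed, the sets $X_o\subset X$ and $X_u$ are nonempty with disjoint closures, and $X\setminus X_u$ is bounded.

We call the compact set
$$Y:=\operatorname{cl}\big(X\setminus(X_o\cup X_u)\big)$$
the *transit region*.

**Definition 1 (Margins).** A number $\varepsilon>0$ is a *sensing margin* if no solution to $\Sigma_{\varepsilon,0}$ that starts from $X_o$ and stays in $X+\varepsilon\mathbb B$ meets $X_u+\varepsilon\mathbb B$. It is a *strong margin* if the same holds for $\Sigma_{\varepsilon,\varepsilon}$. The system $\Sigma$ is *sensing-robustly safe* if it has a sensing margin, and *strongly robustly safe* if it has a strong margin.

The clearance from $X_u$ means that no sensor reading falls in the unsafe set. Any positive number below a margin is again a margin.

**Remark 1.** For $X=\mathbb R^n$, under Assumptions 1 and 2, this notion of strong robust safety agrees with that of [1]. One direction is immediate. For the other, [1, Theorem 3] gives a constant $\delta>0$ for which $\Sigma_{\delta,\delta}$ is safe. For small $\varepsilon$, a solution to $\Sigma_{\varepsilon,\varepsilon}$ needs at least a fixed time $T_0>0$ to go from $X_o$ to $X_u+\varepsilon\mathbb B$. Adding a linear function of time turns it into a solution to $\Sigma_{2\varepsilon,\,\varepsilon+\varepsilon/T_0}$ from $X_o$ to $X_u$. No such solution exists when $\varepsilon$ is small.

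Strong robust safety implies sensing-robust safety. The converse can fail even when $Y$ contains no equilibrium.

**Example 1.** For $(w,z)\in\mathbb R^2\times\mathbb R$, let
$$F(w,z):=\big(Jw+(1-|w|^2)w,\ -(1-|w|^2)^2z\big).$$
The origin is the only equilibrium. Take $X=\mathbb R^3$ and
$$X_o:=\{|w|\le2,\ |z|\le1\},\qquad X_u:=\{|w|\ge3\}\cup\{|z|\ge2\}.$$
For small $\varepsilon$, along the solutions to $\Sigma_{\varepsilon,0}$, the norm $|w|$ decreases near $|w|=2$. Also $z\dot z\le0$ when $|z|\ge1$, because the reading of $z$ has the correct sign. Hence $X_o$ is forward invariant and $\varepsilon$ is a sensing margin. However, for every $\delta>0$, the curve $(\cos t,\sin t,\delta t)$ solves $\Sigma_{0,\delta}$ and reaches $X_u$.

The same happens in the plane if a line of equilibria is allowed. Take $F(x):=(-x_1,-x_1^2x_2)$, $X_o:=[-1,1]^2$, $X_u:=\mathbb R^2\setminus(-2,2)^2$, and the curve $(0,\delta t)$.

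## IV. From Sensing-Robust Safety to Strong Robust Safety

Given a sensing margin $\varepsilon$, let $K$ be the closure of the set reached from $X_o$ by the solutions to $\Sigma_{\varepsilon,0}$ that stay in $X+\varepsilon\mathbb B$. Let $d:=|\cdot|_K$. Under Assumption 2, the set $K$ is compact, and
$$d=0\ \text{ on }X_o,\qquad d\ge\varepsilon\ \text{ on }X_u.\tag{2}$$

### A. A Barrier Characterization

**Theorem 1.** Under Assumptions 1 and 2, the following statements are equivalent.

- **S11.** $\Sigma$ is sensing-robustly safe.
- **S12.** There exist $r>0$ and a smooth function $B$, equal to $-1$ on $X_o+r\mathbb B$ and to $1$ on $X_u+r\mathbb B$, such that
$$\langle\nabla B(x),F(x+r\mathbb B)\rangle\le0\qquad\forall x\in X+r\mathbb B.\tag{3}$$

*Proof.* Under S12, $B$ is nonincreasing along the solutions to $\Sigma_{r,0}$ in $X+r\mathbb B$. Thus $r$ is a sensing margin.

Conversely, let $\varepsilon$ be a sensing margin. Set $W:=h\circ d$, where $h$ is Lipschitz, nondecreasing, equal to $-1$ on $[0,\varepsilon/8]$, and equal to $1$ on $[\varepsilon/4,\infty)$.

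Let $|x|_X\le\varepsilon/2$, $|y-x|\le\varepsilon/2$, and $v\in F(y)$. We claim that $W(x+tv)\le W(x)$ for small $t>0$. This is clear when $d(x)\ge\varepsilon/4$. Otherwise, a nearest point $k\in K$ to $x$ satisfies $|k|_X<\varepsilon$ and $|y-k|<\varepsilon$. Lemma 1 gives $k+tv\in K$, so $d(x+tv)\le d(x)$, and the claim follows.

Hence $\langle\nabla W(x),v\rangle\le0$ whenever the gradient exists. Let $r:=\varepsilon/16$, and let $B$ be the convolution of $W$ with a mollifier supported in $r\mathbb B$. Averaging gives (3), and (2) gives the required values of $B$. ∎

### B. The Only Obstruction Is Linear

In Example 1, actuation noise raises a coordinate that sensing noise cannot raise. We now define this phenomenon in general. For a continuous function $W$ and a compact set $\Lambda$, let
$$\ell_\delta(W,\Lambda):=\sup\big\{W(\phi(T))-W(\phi(0)):\ \phi\text{ is a }(\delta,\Lambda)\text{-path on }[0,T],\ T\ge0\big\},$$
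with $\ell_\delta(W,\emptyset):=0$. This quantity is nonnegative and nondecreasing in $\delta$.

**Definition 2 (Leaks).** The function $W$ *leaks on* $\Lambda$ if $\lim_{\delta\downarrow0}\ell_\delta(W,\Lambda)>0$. A *linear leak* in a compact set $D$ is a pair $(p,\Lambda)$, with $p\in\mathbb R^n$ and $\Lambda\subset D$ compact, such that $\langle p,F\rangle\le0$ on a neighborhood of $\Lambda$ and $\langle p,\cdot\rangle$ leaks on $\Lambda$.

The main step is to pass from a nonlinear function that leaks to a linear one.

**Proposition 1.** Let Assumption 1 hold, let $D$ be compact, and let $r>0$. Let $B$ be a $C^1$ function with $\langle\nabla B(x),F(x+r\mathbb B)\rangle\le0$ for all $x\in D+r\mathbb B$. If $B$ leaks on $D$, then there is a linear leak in $D$.

**Theorem 2.** Let Assumption 1 hold and let $D\subset\mathbb R^n$ be compact. The following statements are equivalent.

- **S21.** For every $(X_o,X_u,X)$ satisfying Assumption 2 with $Y\subset D$, sensing-robust safety implies strong robust safety.
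- **S22.** There is no linear leak in $D$.

*Proof.* Suppose that S21 fails for some $(X_o,X_u,X)$, and take $B$ from Theorem 1. By Lemma 2, for every small $\delta$, there is a $(\delta,Y)$-path along which $B$ goes from $-1$ to $1$. Thus $B$ leaks on $Y$. Since $Y\subset X$, Proposition 1 gives a linear leak in $Y$, and hence in $D$.

Conversely, let $(p,\Lambda)$ be a linear leak in $D$. By compactness, there are $(\delta_j,\Lambda)$-paths $\phi_j$ on $[0,T_j]$, with $\delta_j\to0$, such that
$$\phi_j(0)\to x_o\in\Lambda,\qquad\phi_j(T_j)\to x_u\in\Lambda,\qquad\langle p,x_o\rangle<\langle p,x_u\rangle.\tag{4}$$
Take $X:=\Lambda$, $X_o:=\{x_o\}$, and $X_u:=\{x_u\}$. For small $\varepsilon$, we have $\langle p,F(\Lambda+2\varepsilon\mathbb B)\rangle\le0$ and $|p|\varepsilon<\langle p,x_u-x_o\rangle$. Such an $\varepsilon$ is a sensing margin. On the other hand, the translated paths $\phi_j+x_o-\phi_j(0)$ show that there is no strong margin. ∎

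The second half of the proof uses a state constraint. For $X=\mathbb R^n$, we claim only that the absence of linear leaks in $Y$ is sufficient.

### C. Conditions on the Nominal System

By Lemma 3, a linear leak forces a continuum of parallel hyperplanes, each containing a bounded forward complete solution. This is often easy to exclude.

**Corollary 1.** Let Assumptions 1 and 2 hold with $X=\mathbb R^n$, and suppose that one of the following conditions holds.

- **C1.** For every forward complete solution in $Y$ and every neighborhood $U$ of the closure of its range, $0\in\operatorname{int}\operatorname{co}F(U)$.
- **C2.** $F$ is single valued and $C^1$, and no forward complete solution stays in $\{x\in Y:\det F'(x)=0\}$.
- **C3.** $n=2$, and the equilibria in $Y$ form a set of zero one-dimensional Hausdorff measure.

Then sensing-robust safety, strong robust safety, and the existence of a $C^1$ barrier function candidate satisfying (1) are equivalent.

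*Proof.* By Theorem 2, Remark 1, and [1, Theorem 2], it suffices to exclude a linear leak $(p,\Lambda)$ in $Y$. Suppose that one exists. Then $p\ne0$. Lemma 3 gives, for each $c$ in a nonempty open interval, a forward complete solution $\phi_c$ in $\Lambda$ with $\langle p,\phi_c\rangle\equiv c$.

- Near $\Lambda$, the values of $F$ lie in the half-space $\langle p,\cdot\rangle\le0$. This contradicts C1.
- If $F$ is $C^1$, then $\langle p,F\rangle$ vanishes along $\phi_c$, and so has a local maximum at each point of $\phi_c$. Thus $p^\top F'(\phi_c)\equiv0$, which contradicts C2.
- Let $n=2$, and let $I$ be the closure of the range of $\phi_c$, which is a compact segment. The convex set $F(x)\cap p^\perp$ is nonempty for a dense set of $x\in I$, hence for all $x\in I$. Suppose that it never contains $0$. By upper semicontinuity, connectedness, and compactness, all these velocities point the same way and are bounded away from zero. Then $\phi_c$ is unbounded, which is false. So each of the lines $\langle p,\cdot\rangle=c$ contains an equilibrium in $Y$, which contradicts C3. ∎

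Condition C1 resembles Brockett's condition for stabilization [16], in a convexified form and imposed along solutions.

**Remark 2.** Theorem 2 needs the clearance in Definition 1. Let $F(x):=(x_2,x_2^2)$, $X:=[-1,1]^2$, $X_o:=\{0\}$, and $X_u:=\{(1,0)\}$. By the argument for C3, the set $\Lambda$ of a linear leak would contain equilibria on different levels of $\langle p,\cdot\rangle$. But $\langle p,F\rangle\le0$ near an equilibrium forces $p_1=0$, so there is no linear leak. Under sensing noise, $x_2$ is nondecreasing and $x_1$ cannot change unless $x_2$ increases. Hence $X_u$ itself is never reached. Yet $(\delta t,0)$ solves $\Sigma_{0,\delta}$ for every $\delta>0$.

## V. Comparison of the Margins

### A. A Linear Bound in Any Dimension

Changing the speed along a solution does not affect safety. When the velocities are persistently exciting in the sense of [17], small changes of speed can compensate for an additive input. The remaining position error can then be attributed to the sensor.

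**Theorem 3.** Let Assumption 1 hold. Let $D$ be a compact set such that no forward complete solution in $D$ lies in an affine hyperplane. Then there exist $c,\varepsilon_0>0$, depending only on $F$ and $D$, with the following property. For every $(X_o,X_u,X)$ satisfying Assumption 2 with $Y\subset D$, if $\varepsilon\le\varepsilon_0$ is a sensing margin, then $c\varepsilon$ is a strong margin.

*Proof.* There exist $T,\kappa,\delta_0>0$ such that every $(\delta_0,D)$-path on $[0,T]$ satisfies
$$\int_0^T\langle p,\dot\phi\rangle^2\,dt\ge\kappa\qquad\text{for all unit vectors }p.\tag{5}$$
Otherwise, there are $(1/j,D)$-paths $\phi_j$ on $[0,j]$ and unit vectors $p_j$ with $\int_0^j\langle p_j,\dot\phi_j\rangle^2<1/j$. Fact 1 and the Cauchy–Schwarz inequality then give a forward complete solution in $D$ that lies in a hyperplane.

Let $\delta\le\min\{\delta_0,\tfrac12\sqrt{\kappa/T}\}$, and let $\phi$ be a $(\delta,D)$-path. Write $\dot\phi=v+\xi$, where $v$ is the projection of $\dot\phi$ on $\operatorname{co}F(\phi+\delta\mathbb B)$, so that $|\xi|\le\delta$. On each interval $I=[kT,(k+1)T]$ in the domain of $\phi$, inequality (5) shows that the eigenvalues of $G_I:=\int_Ivv^\top$ are at least $\kappa/4$. We use the usual Gramian input
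$$u(t):=v(t)^\top G_I^{-1}\int_I\xi\qquad(t\in I),$$
and set $u:=0$ on the last, incomplete interval. Then $e(t):=\int_0^t(uv-\xi)$ vanishes at the multiples of $T$. Hence $\|u\|\le C\delta$ and $\|e\|\le C\delta$, where $C$ depends only on $F$ and $D$.

Let $c:=1/(C+4)$. Choose $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$, the number $\delta:=c\varepsilon$ satisfies the restriction above and $C\delta\le1/2$.

Suppose that $\varepsilon\le\varepsilon_0$ is a sensing margin and that $\delta$ is not a strong margin. The distance between $X_o$ and $X_u$ is at least $\varepsilon>2\delta$, so we can take $\phi$ from Lemma 2. Choose $|e_0|\le2\delta$ with $\phi(0)+e_0\in X_o$, and let $\psi:=\phi+e+e_0$. Then $\psi$ starts from $X_o$, stays in $X+\varepsilon\mathbb B$, and ends in $X_u+\varepsilon\mathbb B$. Moreover,
$$\dot\psi=(1+u)v,\qquad v\in\operatorname{co}F(\psi+\varepsilon\mathbb B),\qquad \tfrac12\le1+u\le\tfrac32 .$$
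After a change of time, $\psi$ solves $\Sigma_{\varepsilon,0}$. This contradicts the choice of $\varepsilon$. ∎

### B. A Universal Bound in the Plane

The constant in Theorem 3 comes from a compactness argument. In the plane, there is an explicit bound that depends only on the minimal speed and the size of the safe region.

**Theorem 4.** Let Assumptions 1 and 2 hold with $X=\mathbb R^2$ and $\mathbb R^2\setminus X_u\subset R\mathbb B$. Suppose that, for some $m>0$,
$$|v|\ge m\qquad\forall v\in F(x),\quad\forall x\notin X_o\cup X_u.\tag{6}$$
If $\varepsilon$ is a sensing margin, then $\Sigma_{0,\delta}$ is safe with respect to $(X_o,X_u)$ for
$$\delta:=\frac{m\,\varepsilon}{250\,R}.$$
If (6) also holds with $\operatorname{co}F(x+\frac\varepsilon2\mathbb B)$ in place of $F(x)$, then $\Sigma_{\varepsilon/2,\,\delta/2}$ is safe.

The proof surrounds $K$ by curves of bounded curvature, across which $F$ has almost no outward component. It then tilts these curves by an angle of order $\varepsilon/R$. The curves may intersect themselves.

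**Proposition 2.** Let Assumptions 1 and 2 hold with $X=\mathbb R^2$, let $\varepsilon$ be a sensing margin, and let $\Omega:=\{0<d<\varepsilon\}$. There exists $r\in(\varepsilon/4,2\varepsilon/7)$ with the following property. For every $\beta>0$, there are finitely many closed unit-speed $C^1$ curves $\gamma$, with tangents $\gamma'=J\nu$, such that:

- (a) $\gamma'$ is $(1/r)$-Lipschitz;
- (b) $\gamma(s)+\frac r2\mathbb B\subset\Omega$ and $\langle\nu(s),F(\gamma(s)+\frac r2\mathbb B)\rangle\le\beta$ for all $s$;
- (c) the sum of their winding numbers is $1$ on $K$ and $0$ on $\{d\ge\varepsilon\}$.

*Proof of Theorem 4.* By (2), the open set $\Omega$ is disjoint from $X_o\cup X_u$. Also $\{d<\varepsilon\}\subset R\mathbb B$, so $\varepsilon\le R$. Take $r$ from Proposition 2 and set
$$a:=\frac r{40R},\qquad\beta:=\frac{am}{100}.$$
Then $\varepsilon/(160R)<a<1/140$, and therefore $\delta<0.64\,am$. Take the curves given by Proposition 2 for this $\beta$.

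**1st step: a direction of tilt.** Let $x\in\Omega$. Since $F(x)$ is convex, the direction $q_x$ of its element of least norm satisfies $\langle q_x,F(x)\rangle\ge m$. Upper semicontinuity and a partition of unity give a continuous map $q:\Omega\to\mathbb B$ such that
$$\langle q(x),F(x)\rangle\ge m-\beta\qquad\forall x\in\Omega .$$

**2nd step: tilting the curves.** Fix one curve $\gamma:[0,L]\to\Omega$. Given a continuous $e:[0,L]\to\mathbb R^2$ with $\|e\|\le r/2$, apply Lemma 4 to $w:=-aJq(\gamma+e)$. We obtain a function $u$ with $\|u\|\le1/2$ such that
$$\tilde e(s):=\int_0^s(u\gamma'+w)$$
satisfies $\|\tilde e\|\le r/2$ and $\tilde e(0)=\tilde e(L)=0$.

The map $e\mapsto\tilde e$ is continuous for the supremum norm, and its values are $1$-Lipschitz functions. By Schauder's theorem, it has a fixed point $e$. Then $y:=\gamma+e$ is a closed Lipschitz curve in $\Omega$, and
$$y'=JN,\qquad N:=(1+u)\nu-a\,q(y).$$
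For every $s$, every $|\lambda|\le1/2$, every $v\in F(y(s))$, and every $|\xi|\le\delta$,
$$\big\langle(1+\lambda)\nu(s)-a\,q(y(s)),\,v+\xi\big\rangle\le\tfrac32\beta-a(m-\beta)+\big(\tfrac32+a\big)\delta<-\frac{am}{100}.$$
By compactness and upper semicontinuity, there is $\sigma>0$ such that, on each of the curves,
$$\langle N(s),F(y(s)+\sigma\mathbb B)+\delta\mathbb B\rangle\le0\qquad\forall s.\tag{7}$$
We decrease $\sigma$ so that $y(s)+\sigma\mathbb B\subset\Omega$ for all $s$.

**3rd step: a barrier function.** Let $\omega$ be the sum of the winding numbers of the curves $y$. By (b), each $y$ is homotopic to its $\gamma$ within $\Omega$, so $\omega$ takes the values stated in (c). Let $\chi$ be a mollifier supported in $\sigma\mathbb B$, and let $B:=\frac12-\omega*\chi$. Then $B=-\frac12$ on $X_o$ and $B=\frac12$ on $X_u$.

Green's formula for closed Lipschitz curves states that $\int\omega\operatorname{div}g=\sum_y\int\langle g(y),N\rangle\,ds$ for every smooth vector field $g$. It gives
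$$\nabla B(x)=\sum_y\int\chi(x-y(s))\,N(s)\,ds .$$
By (7), $\langle\nabla B(x),F(x)+\delta\mathbb B\rangle\le0$ for all $x\in\mathbb R^2$. Hence $\Sigma_{0,\delta}$ is safe.

For the last assertion, apply the first one to the map $x\mapsto\operatorname{co}F(x+\frac\varepsilon2\mathbb B)$. This map satisfies Assumption 1 and has the sensing margin $\varepsilon/2$. ∎

Example 1 satisfies (6) and tolerates no actuation noise, so Theorem 4 fails in dimension three for every choice of the constant. The next example shows that the planar bound has the correct order.

**Example 2.** Let $m,R>0$, $0<\varepsilon\le R/3$, and $\alpha:=3\varepsilon/R$. Take
$$F(x):=\frac{2m}R(Jx-\alpha x),\qquad X_o:=\tfrac R2\mathbb B,\qquad X_u:=\{|x|\ge R\}.$$
Then (6) holds. For $|x|\ge R/2$ and $|e|\le\varepsilon$,
$$\langle x,F(x+e)\rangle\le\frac{2m}R|x|\big(\sqrt2\,\varepsilon-\alpha|x|\big)<0,$$
so $\varepsilon$ is a sensing margin. Under the additive input $\delta x/|x|$, we have $\frac d{dt}|x|\ge\delta-2m\alpha$ as long as $|x|\le R$. Thus $\Sigma_{0,\delta}$ is unsafe for every $\delta>6m\varepsilon/R$.

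## VI. Conclusion

For bounded safe regions and with a positive clearance, the actuation term in the definition of strong robust safety is redundant unless the dynamics have a linear leak. With state constraints, this criterion is exact. For planar systems whose speed is bounded below between the initial and unsafe sets, a sensing margin $\varepsilon$ yields an actuation margin of the optimal order $m\varepsilon/R$.

The best planar constant lies between $1/250$ and $6$ and is not determined here. Our proofs use constant margins and the fact that the noise enters the whole argument of $F$. Unbounded safe regions, and plants in which the noise enters only through the controller, are not covered.

## Appendix I: Proof of Propositions

### A. Proof of Proposition 1

Suppose that $B$ leaks on $D$ and that there is no linear leak in $D$. We find a translate of $B$ that leaks on a minimal union of cells. We then cut every path in this union into a bounded number of pieces, on each of which that translate gains almost nothing.

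For $\delta\le1$, the map $W\mapsto\ell_\delta(W,\Lambda)$ is $2$-Lipschitz for the supremum norm on $\Lambda+\mathbb B$. Dini's theorem therefore gives the following property.

**(U)** On any family of functions that is compact in this norm and none of which leaks on $\Lambda$, we have $\ell_\delta(\cdot,\Lambda)\to0$ uniformly as $\delta\downarrow0$.

**1st step: a minimal union of cells.** Write $D$ as a finite union of nonempty compact sets $Q_i$ of diameter at most $r/4$. For a set of indices $I$, let $\Lambda_I:=\bigcup_{i\in I}Q_i$. Among the pairs $(I,e)$ such that $|e|<r/4$ and $B(\cdot+e)$ leaks on $\Lambda_I$, choose one for which $I$ has the fewest elements. Then $I\neq\emptyset$.

Set $W:=B(\cdot+e)$ and $\Lambda:=\Lambda_I$, and fix $\rho>0$ with $|e|+\rho<r/4$. By minimality,
$$W(\cdot+b)\ \text{ does not leak on }\Lambda_{I\setminus\{i\}}\qquad\forall b\in\rho\mathbb B,\quad\forall i\in I.\tag{8}$$
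Define the closed cones
$$P_i:=\{p:\langle p,F(Q_i+\tfrac r2\mathbb B)\rangle\le0\},\qquad P:=\bigcap_{i\in I}P_i .$$
If $x\in Q_i$ and $|b|\le\rho$, then every point of $Q_i+\frac r2\mathbb B$ is within distance $r$ of $x+b+e$. The hypothesis on $B$ gives
$$\nabla W(x+b)\in P_i\qquad\forall x\in Q_i,\quad\forall b\in\rho\mathbb B.\tag{9}$$
Since there is no linear leak in $D$,
$$\langle p,\cdot\rangle\ \text{ does not leak on }\Lambda\qquad\forall p\in P.\tag{10}$$

**2nd step: two kinds of points.** Let $\mu$ be the uniform probability measure on $\rho\mathbb B$. Define the continuous functions
$$\overline W(x):=\int W(x+b)\,d\mu(b),\qquad\Delta(x,z):=\int|W(x+b)-W(z+b)|\,d\mu(b),$$
$$g(z):=\max_{i\in I}\min_{x\in Q_i}\Delta(x,z).$$
Let $Z:=\{z\in\Lambda:g(z)=0\}$. If $z\in Z$, then for each $i\in I$ there is $x\in Q_i$ such that $W(z+\cdot)=W(x+\cdot)$ on $\rho\mathbb B$. By (9),
$$\nabla W\in P\quad\text{on }Z+\rho\mathbb B.\tag{11}$$
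Cover the compact set $Z$ by open balls $O_1,\dots,O_M$ of radius $\rho$ centered in $Z$, where $M=0$ is allowed. Let $O$ be their union.

The function $g$ is positive on the compact set $\Lambda\setminus O$. Hence there exist $\gamma>0$ and $\delta_0\in(0,1]$ such that $g\ge3\gamma$ on $(\Lambda+\delta_0\mathbb B)\setminus O$. We decrease $\delta_0$ so that $\Delta(x,x')\le\gamma$ whenever $x\in\Lambda$ and $|x-x'|\le\delta_0$. Since $\Delta$ satisfies the triangle inequality, for each $z\in(\Lambda+\delta_0\mathbb B)\setminus O$ there is $i\in I$ such that
$$\Delta(x,z)\ge2\gamma\qquad\forall x\in Q_i+\delta_0\mathbb B.\tag{12}$$

**3rd step: cutting a path.** Fix $\eta\in(0,\gamma/4]$. By (U), (8), and (10), there is $\delta\in(0,\delta_0]$ such that
$$\ell_\delta(W(\cdot+b),\Lambda_{I\setminus\{i\}})\le\eta,\qquad\ell_\delta(\langle p,\cdot\rangle,\Lambda)\le\eta\tag{13}$$
for all $b\in\rho\mathbb B$, all $i\in I$, and all $p\in P$ with $|p|\le\max_{\Lambda+\rho\mathbb B}|\nabla W|$.

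Let $\phi$ be a $(\delta,\Lambda)$-path on $[0,T]$. Set $t_0:=0$. As long as $t_k<T$, define $t_{k+1}>t_k$ by one of the following rules. We write $x_k:=\phi(t_k)$.

*Rule A.* If $x_k\in O$, choose $j$ with $x_k\in O_j$, and let $t_{k+1}$ be the last time at which $\phi\in\operatorname{cl}O_j$. By the mean value theorem and (11),
$$W(x_{k+1})-W(x_k)=\langle p,x_{k+1}-x_k\rangle$$
for some $p$ to which (13) applies. So this difference is at most $\eta$. If $t_{k+1}<T$, then $\phi$ avoids $O_j$ on $[t_{k+1},T]$. Hence Rule A is used at most $M$ times.

*Rule B.* If $x_k\notin O$, let $t_{k+1}$ be the first time $t>t_k$ at which $\Delta(\phi(t),x_k)=\gamma$, or $T$ if there is none. By (12), the restriction of $\phi$ to $[t_k,t_{k+1}]$ is a $(\delta,\Lambda_{I\setminus\{i\}})$-path for some $i$. By (13),
$$h(b):=W(x_{k+1}+b)-W(x_k+b)\le\eta\qquad\forall b\in\rho\mathbb B.$$
In particular, $W$ gains at most $\eta$ on this piece. If $t_{k+1}<T$, then $\int|h|\,d\mu=\gamma$, and so
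$$\overline W(x_{k+1})-\overline W(x_k)=2\int\max\{h,0\}\,d\mu-\gamma\le-\frac\gamma2 .$$
Let $H$ be the oscillation of $\overline W$ on $\Lambda+\mathbb B$. Then Rule B is used at most $1+2H/\gamma$ times in a row.

**4th step: counting.** The construction reaches $T$ after at most
$$M':=M+(M+1)(1+2H/\gamma)$$
steps. This number does not depend on $\eta$, $\delta$, or $\phi$. Therefore $\ell_\delta(W,\Lambda)\le M'\eta$. Since $\eta$ is arbitrarily small, $W$ does not leak on $\Lambda$. This contradicts the choice made in the first step. ∎

### B. Proof of Proposition 2

Choose $\rho\in(\varepsilon/2,4\varepsilon/7)$ for which the conclusion of Fact 2 holds for $K$, and let $r:=\rho/2$. Fix $\beta>0$.

**1st step: a finite union of discs.** Let $0<\sigma<\min\{\rho/4,\ \varepsilon-7\rho/4\}$. Choose a finite set $S$ at Hausdorff distance at most $\sigma$ from $K$. We choose it in general position, so that no two of the circles of radius $\rho$ centered in $S$ are tangent and no three have a common point.

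Let $A:=S+\rho\mathbb B$. Then $K\subset\operatorname{int}A$ and $A\subset\{d<\varepsilon\}$. Since $|d-\rho|\le\sigma$ on $\partial A$, we also have
$$\partial A+\tfrac{3\rho}4\mathbb B\subset\Omega.\tag{14}$$
The boundary $\partial A$ consists of finitely many disjoint Jordan curves, each made of finitely many circular arcs. Every $z\in\partial A$ has one or two nearest points $k$ in $S$. Let $\mathcal N(z)$ be the set of unit vectors in the convex cone generated by the corresponding vectors $z-k$.

**2nd step: the normal inequality.** We claim that, when $\sigma$ is small enough,
$$\langle\nu,F(z+\tfrac{3\rho}4\mathbb B)\rangle\le\beta\qquad\forall z\in\partial A,\quad\forall\nu\in\mathcal N(z).\tag{15}$$
Otherwise, along a sequence $\sigma_j\to0$, there are points $z_j\in\partial A_j$, convex combinations $c_j$ of their nearest points in $S_j$, points $y_j\in z_j+\frac{3\rho}4\mathbb B$, and vectors $v_j\in F(y_j)$ such that
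$$\langle z_j-c_j,v_j\rangle>\beta|z_j-c_j|.$$
Pass to a subsequence along which all these objects converge, with limits $z,c,y,v$. Then $d(z)=\rho$, $v\in F(y)$, and $c$ is a convex combination of nearest points of $z$ in $K$. By the choice of $\rho$, we have $z\ne c$. Thus $\langle z-c,v\rangle>0$.

On the other hand, each nearest point $k\in K$ of $z$ satisfies $|y-k|\le7\rho/4<\varepsilon$. Lemma 1 gives $k+tv\in K$ for small $t>0$, so $\langle z-k,v\rangle\le0$. Taking the convex combination gives $\langle z-c,v\rangle\le0$, a contradiction. We fix $\sigma$ so that (15) holds.

**3rd step: removing the corners.** Let $z$ travel along a component of $\partial A$ with $A$ on its left, and let $\nu$ be the outward unit normal. Along an arc, $\nu$ turns counterclockwise. At a corner, hold $z$ fixed and let $\nu$ turn through $\mathcal N(z)$ to the normal of the next arc. This turn is clockwise, because $A$ is locally the union of two discs.

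Set $\gamma:=z-r\nu$. Along an arc centered at $k$, we have $\gamma=k+r\nu$ with $\nu$ turning counterclockwise. At a corner, we have $\gamma=z-r\nu$ with $\nu$ turning clockwise. In both cases, $\gamma$ moves along a circle of radius $r$ in the direction $J\nu$. Since $\nu$ is continuous, the arc-length parametrization of $\gamma$ is $C^1$ and satisfies (a).

We have $\gamma+\frac r2\mathbb B\subset z+\frac{3\rho}4\mathbb B$, so (14) and (15) give (b). By (14), the straight-line homotopy from $z$ to $\gamma$ stays in $\Omega$. The winding numbers of the components of $\partial A$ sum to $1$ on $\operatorname{int}A$ and to $0$ outside $A$. This gives (c). ∎

## Appendix II: Intermediate Results

**Lemma 1.** Let $\varepsilon$ and $K$ be as in Section IV. If $k\in K$, $|k|_X<\varepsilon$, $|y-k|<\varepsilon$, and $v\in F(y)$, then $k+tv\in K$ for all small $t>0$.

*Proof.* Let $k_j\to k$ be points reached from $X_o$. For fixed small $t$ and large $j$, the segment $s\mapsto k_j+sv$, $s\in[0,t]$, stays within distance $\varepsilon$ of both $X$ and $y$. It is therefore a solution to $\Sigma_{\varepsilon,0}$ in $X+\varepsilon\mathbb B$. So $k_j+tv\in K$, and we pass to the limit. ∎

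**Lemma 2.** Let Assumption 2 hold, and let $2\delta>0$ be less than the distance between $X_o$ and $X_u$. If $\delta$ is not a strong margin, then some $(\delta,Y)$-path goes from $X_o+2\delta\mathbb B$ to $X_u+2\delta\mathbb B$.

*Proof.* Take a solution $\phi$ to $\Sigma_{\delta,\delta}$ in $X+\delta\mathbb B$ from $X_o$ to $X_u+\delta\mathbb B$. Let $t_2$ be the first time at which $|\phi|_{X_u}\le\delta$. Let $t_1<t_2$ be the last earlier time at which $|\phi|_{X_o}\le\delta$. For $t\in(t_1,t_2)$, a point of $X$ within distance $\delta$ of $\phi(t)$ lies outside $X_o\cup X_u$. Hence $\phi([t_1,t_2])\subset Y+\delta\mathbb B$. ∎

**Lemma 3.** Let Assumption 1 hold and let $(p,\Lambda)$ be a linear leak. Then, for all $c$ in some nonempty open interval, the set $\{x\in\Lambda:\langle p,x\rangle=c\}$ contains a forward complete solution to $\Sigma$.

*Proof.* Take paths as in (4), and let $\langle p,x_o\rangle<c<\langle p,x_u\rangle$. For large $j$, restart $\phi_j$ at the last time at which $\langle p,\phi_j\rangle=c$. Since $\langle p,F\rangle\le0$ near $\Lambda$, the restarted paths satisfy
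$$c\le\langle p,\phi_j(t)\rangle\le c+|p|\,\delta_j\,t$$
for large $j$. Their endpoints converge to $x_u$, so their durations tend to infinity. Fact 1 gives the required solution. ∎

**Lemma 4.** Let $\gamma:[0,L]\to R\mathbb B\subset\mathbb R^2$ be a closed unit-speed curve whose tangent $\tau:=\gamma'$ is $(1/r)$-Lipschitz. There is a linear map sending each continuous $w:[0,L]\to\mathbb R^2$ to a scalar step function $u$ such that $e(s):=\int_0^s(u\tau+w)$ satisfies
$$e(L)=0,\qquad\|u\|\le\frac{20R}r\|w\|,\qquad\|e\|\le20R\|w\|.$$

*Proof.* If $L<6R$, use the single interval $[0,L]$. Otherwise, cut $[0,L]$ into intervals with lengths in $[3R,6R)$. Let $I$ be one of these intervals.

A continuous argument of $\tau$ ranges over an interval of length at least $\pi/2$ on $I$. If it did not, the endpoints of $\gamma|_I$ would be at distance at least $|I|/\sqrt2$. This is impossible when $I=[0,L]$, because $\gamma$ is closed. It is also impossible when $|I|\ge3R$, because $3R/\sqrt2>2R$.

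Hence there are $s_1<s_2$ in $I$ with $\tau(s_1)\perp\tau(s_2)$, and then $s_2-s_1\ge\sqrt2\,r$. The intervals $I_1:=[s_1,s_1+r/2]$ and $I_2:=[s_2-r/2,s_2]$ are disjoint subsets of $I$. The mean $b_i$ of $\tau$ over $I_i$ satisfies $|b_i-\tau(s_i)|\le1/4$. Thus the matrix $G:=[\,b_1\ \ b_2\,]$ is within $\sqrt2/4$ of an orthogonal matrix in operator norm, and $|G^{-1}|\le1.55$.

Let $c:=-G^{-1}\int_Iw$, so that $|c|\le9.3R\|w\|$. Set $u:=2c_i/r$ on $I_i$, and $u:=0$ on the rest of $I$. Then $\int_I(u\tau+w)=0$, so $e$ vanishes at the endpoints of every interval. Finally,
$$\|u\|\le\frac{18.6R}{r}\|w\|,\qquad\|e\|\le\big(6+9.3\sqrt2\big)R\|w\|\le20R\|w\|.\qquad∎$$
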